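# A SHORT PROOF OF THE NONSINGULARITY THEOREM FOR THE FISCHER–BURMEISTER SYSTEM OF NONLINEAR SDPS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bi, Pan, and Chen [*SIAM J. Optim.*, 21 (2011), pp. 1392–1417] proved that, at a local minimizer of a nonlinear semidefinite program in slack-variable form satisfying Robinson's constraint qualification, a Karush–Kuhn–Tucker point is strongly regular exactly when Clarke's Jacobian of the Fischer–Burmeister (FB) system is nonsingular. We give a short proof that does not compute this Jacobian. It uses one inequality and two identities for the ordinary derivative of $\sqrt{X^2+Y^2}$, all of which survive limits and convex combinations. We also prove directly the implications that the original argument takes from a theorem of Sun.

**Key words.** nonlinear semidefinite programming, Fischer–Burmeister function, Clarke's Jacobian, strong regularity, orthogonal invariance

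**AMS subject classifications.** 90C22, 90C31, 49J52

## 1. Introduction

Let $\mathbb X$ be a Euclidean space, $\mathbb S^n$ the space of real symmetric matrices of order $n$, and $\mathbb S^n_+$ its positive semidefinite cone. Given twice continuously differentiable maps $f:\mathbb X\to\mathbb R$, $h:\mathbb X\to\mathbb R^m$, and $g:\mathbb X\to\mathbb S^n$, we study the nonlinear semidefinite program (NLSDP)

$$\min_{z=(x,X)\in\mathbb X\times\mathbb S^n} f(x)\quad\text{s.t.}\quad c(z):=(h(x),\,g(x)-X)=0,\quad X\succeq0. \tag{1}$$

With $\nu\in\mathbb R^m\times\mathbb S^n$, $Y\in\mathbb S^n$, and $w=(z,\nu,Y)$, its Lagrangian is $L(w):=f(x)+\langle\nu,c(z)\rangle-\langle X,Y\rangle$. The Karush–Kuhn–Tucker (KKT) conditions read

$$\nabla_zL(w)=0,\qquad c(z)=0,\qquad 0\preceq X\perp Y\succeq0. \tag{2}$$

A pair $(X,Y)$ satisfying the last condition is called complementary. The complementary pairs are the zeros of both the natural residual (NR) function and the Fischer–Burmeister (FB) function,

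$$\Phi_{\rm NR}(X,Y):=X-(X-Y)_+,\qquad \Phi_{\rm FB}(X,Y):=X+Y-C(X,Y),$$

where $A_+$ is the projection of $A$ onto $\mathbb S^n_+$ and $C(X,Y):=\sqrt{X^2+Y^2}$. Thus (2) says that either one of the following maps vanishes:

$$E_{\rm NR}(w):=\big(\nabla_zL(w),\,c(z),\,\Phi_{\rm NR}(X,Y)\big),\qquad E_{\rm FB}(w):=\big(\nabla_zL(w),\,c(z),\,\Phi_{\rm FB}(X,Y)\big).$$

Consider a local minimizer satisfying Robinson's constraint qualification (CQ). Sun [14, Theorem 4.1] showed that strong regularity [12] of an associated KKT point is equivalent to the nonsingularity of Clarke's Jacobian of $E_{\rm NR}$, and also to the strong second order sufficient condition together with constraint nondegeneracy. Bi, Pan, and Chen [2, Theorem 4.1] added the nonsingularity of Clarke's Jacobian of $E_{\rm FB}$ to this list, extending a polyhedral result of Facchinei, Fischer, and Kanzow [7]. A second order cone version followed in [11], and formulas for the generalized derivatives of $\Phi_{\rm FB}$ were also found in [15]. More recent work treats individual elements of the NR Jacobian [8] and the stability of KKT maps in composite optimization [10]. For the FB system of (1), the only earlier proof we know is that of [2].

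That proof first computes the directional derivative of $\Phi_{\rm FB}$, and then the directional derivative of the nonlinear block of the result. Its longest step [2, Lemma 3.3] is a perturbation analysis of matrix square roots, which identifies the B-subdifferential of $\Phi_{\rm FB}$ with that of its directional derivative at the origin. The remaining block is then estimated with the help of Lieb's concavity theorem. One may ask how much of this information the theorem needs.

We show that three facts about the derivative of $C$ at smooth points are enough. It is a contraction, it satisfies the differentiated form of $C^2=X^2+Y^2$, and it respects simultaneous rotations of $X$ and $Y$. Each fact passes immediately to Clarke's Jacobian. The key step is to subtract an infinitesimal rotation from a kernel vector *before* applying the contraction inequality. This produces exactly the curvature term of the second order condition, and it replaces both directional derivative formulas and the perturbation analysis. The contraction property itself follows from a short eigenvector argument, without Lieb's theorem.

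At that point one can finish by quoting Sun's theorem, as [2] does. To make the paper self-contained, the appendix proves the two implications needed from it, using the same rotations, Clarke's inverse function theorem, and the classical implicit function theorem.

Several ingredients are borrowed. The contraction inequality, its use to determine the sign of an inner product, and the comparison of the two Jacobians in Proposition 3.3 come from [2]; all are proved below. Proposition 4.1 follows the pattern of [14, Proposition 3.2]. Differentiating along orthogonal orbits is a familiar device for spectral functions; see in particular Drusvyatskiy and Kempton [6].

Matrices carry the Frobenius inner product, and product spaces carry the sum of the inner products. We write $\mathcal J$ for the derivative, $\mathcal A^*$ for the adjoint of an operator $\mathcal A$, $A^\dagger$ for the Moore–Penrose inverse, and $A_{\alpha\beta}$ for the block of $A$ with rows in $\alpha$ and columns in $\beta$. For $A\in\mathbb S^n$ we set $|A|:=\sqrt{A^2}$ and $A_\pm:=\frac12(|A|\pm A)$. Finally, $\mathcal L_AT:=AT+TA$ and $[\Omega,A]:=\Omega A-A\Omega$.

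## 2. Preliminary results

For a locally Lipschitz map $F$ between Euclidean spaces, Clarke's Jacobian $\partial F(u)$ is the convex hull of all limits of $\mathcal JF(u^k)$, where $u^k\to u$ through points of Fréchet differentiability [5]. The operator $\mathcal L_A$ is self-adjoint on $\mathbb S^n$, and it is positive definite when $A\succ0$.

Our first lemma is the case of [2, Proposition 2.1] that we need; a second order cone version appears in [9]. The proof adapts the standard bound on the eigenvalues of a positive linear map that fixes the identity (cf. [1, Chapter 2]).

**Lemma 2.1.** *If $X,Y\in\mathbb S^n$ and $Z:=C(X,Y)\succ0$, then $\mathcal L_X^2+\mathcal L_Y^2\preceq\mathcal L_Z^2$.*

*Proof.* For $A,T\in\mathbb S^n$ we have $\|\mathcal L_AT\|^2=2\langle T^2,A^2\rangle+2\langle T,ATA\rangle$. As $Z^2=X^2+Y^2$, it suffices to show that

$$\lambda:=\max_{0\ne T\in\mathbb S^n}\frac{\langle T,XTX+YTY\rangle}{\langle T,ZTZ\rangle}\le1 .$$

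The denominator is a positive definite quadratic form, so the maximum is attained, and a maximizer satisfies $XTX+YTY=\lambda ZTZ$. Multiply it by a nonzero scalar so that its largest eigenvalue is $1$. Then $T\preceq I$, and hence

$$\lambda ZTZ=XTX+YTY\preceq X^2+Y^2=Z^2 .$$

Thus $\lambda T\preceq I$. Since $1$ is an eigenvalue of $T$, we get $\lambda\le1$. ∎

The derivative formula in the next lemma is well known; see [4].

**Lemma 2.2.** *The map $C$ is Lipschitz continuous. It is differentiable at $(X,Y)$ if and only if $Z:=C(X,Y)\succ0$. In that case*

$$\mathcal JC(X,Y)(G,H)=\mathcal L_Z^{-1}(\mathcal L_XG+\mathcal L_YH), \tag{3}$$

*and this operator has norm at most one. The map $A\mapsto|A|=C(A,0)$ is differentiable exactly at the nonsingular matrices.*

*Proof.* The square root is smooth on positive definite matrices. So if $Z\succ0$, then $\mathcal W:=\mathcal JC(X,Y)$ exists, and differentiating $C^2=X^2+Y^2$ gives (3). By Lemma 2.1,

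$$\mathcal W\mathcal W^*=\mathcal L_Z^{-1}(\mathcal L_X^2+\mathcal L_Y^2)\mathcal L_Z^{-1}\preceq\mathcal I .$$

If instead $Zv=0$ for a unit vector $v$, then $Xv=Yv=0$. Hence $C(X+tvv^T,Y)=Z+|t|vv^T$, which is not differentiable at $t=0$. Only $X$ was varied, so the case $Y=0$ gives the assertion about $|A|$.

Finally, take a segment with $C\succ0$ at one endpoint. Along it, $\det(X^2+Y^2)$ is a nonzero polynomial. The continuous map $C$ therefore has a derivative of norm at most one at all but finitely many points of the segment, and so is $1$-Lipschitz there. Such endpoints are dense, so $C$ is $1$-Lipschitz everywhere. ∎

## 3. Clarke's Jacobian of the FB function

We start with the three facts announced in the introduction.

**Proposition 3.1.** *Let $X,Y\in\mathbb S^n$, $Z:=C(X,Y)$, and $\mathcal W\in\partial C(X,Y)$. For all $G,H\in\mathbb S^n$ and all skew-symmetric $\Omega$,*

$$\|\mathcal W(G,H)\|^2\le\|G\|^2+\|H\|^2, \tag{4}$$

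$$\mathcal L_Z\mathcal W(G,H)=\mathcal L_XG+\mathcal L_YH, \tag{5}$$

$$\mathcal W([\Omega,X],[\Omega,Y])=[\Omega,Z]. \tag{6}$$

*Proof.* Suppose first that $\mathcal W=\mathcal JC(X,Y)$. Lemma 2.2 gives (4) and (5), and (6) is the derivative at $t=0$ of

$$C(e^{t\Omega}Xe^{-t\Omega},\,e^{t\Omega}Ye^{-t\Omega})=e^{t\Omega}Ze^{-t\Omega}.$$

Each of the three conditions is closed in $(X,Y,\mathcal W)$ and convex in $\mathcal W$. They therefore hold throughout $\partial C(X,Y)$, at every $(X,Y)$. ∎

Now fix a complementary pair $(\overline X,\overline Y)$. Then $\overline X\,\overline Y=0$, so $C(\overline X,\overline Y)=\overline X+\overline Y$. From now on, entries and blocks refer to an orthonormal basis in which $\overline X=\operatorname{diag}(a_i)$ and $\overline Y=\operatorname{diag}(b_i)$. We order the indices in three possibly empty groups,

$$\alpha:=\{i:a_i>0\},\qquad\beta:=\{i:a_i=b_i=0\},\qquad\gamma:=\{i:b_i>0\}.$$

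The curvature term of the second order conditions is

$$\sigma(G):=2\langle\overline Y,G\overline X^\dagger G\rangle=2\sum_{i\in\alpha,\,j\in\gamma}\frac{b_j}{a_i}G_{ij}^2 .$$

The next lemma says that a solution of the linearized complementarity equation is block diagonal up to an infinitesimal rotation.

**Lemma 3.1.** *Suppose that $G,H\in\mathbb S^n$ satisfy*

$$\mathcal L_{\overline X}H+\mathcal L_{\overline Y}G=0. \tag{7}$$

*Put $G^\circ:=\operatorname{diag}(G_{\alpha\alpha},G_{\beta\beta},0)$ and $H^\circ:=\operatorname{diag}(0,H_{\beta\beta},H_{\gamma\gamma})$. Then $G_{\beta\gamma}=0$, $G_{\gamma\gamma}=0$, and for some skew-symmetric $\Omega$,*

$$G=G^\circ+[\Omega,\overline X],\qquad H=H^\circ+[\Omega,\overline Y],\qquad\langle G,H\rangle+\sigma(G)=\langle G^\circ,H^\circ\rangle. \tag{8}$$

*Proof.* Entrywise, (7) reads $(a_i+a_j)H_{ij}+(b_i+b_j)G_{ij}=0$. In particular, $H_{\alpha\alpha}$, $G_{\beta\gamma}$, and $G_{\gamma\gamma}$ vanish. If $i$ lies in an earlier group than $j$, then $a_j=b_i=0$ and $(a_i,b_j)\ne(0,0)$. The equation $a_iH_{ij}+b_jG_{ij}=0$ then means that

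$$(G_{ij},H_{ij})=\Omega_{ij}\,(-a_i,b_j)$$

for some number $\Omega_{ij}$. Complete these numbers to a skew-symmetric matrix with zero diagonal blocks. Since $[\Omega,\overline X]_{ij}=\Omega_{ij}(a_j-a_i)$, and likewise for $\overline Y$, the first two identities of (8) hold. The off-diagonal blocks contribute $-2\sum_{i\in\alpha,j\in\gamma}a_ib_j\Omega_{ij}^2=-\sigma(G)$ to $\langle G,H\rangle$, which gives the third. ∎

We come to the key step.

**Proposition 3.2.** *If $\mathcal V\in\partial\Phi_{\rm FB}(\overline X,\overline Y)$ and $\mathcal V(G,H)=0$, then (7) holds and $\langle G,H\rangle+\sigma(G)\le0$.*

*Proof.* The hypothesis gives $\mathcal W(G,H)=G+H$ for some $\mathcal W\in\partial C(\overline X,\overline Y)$. Substituting this in (5), with $Z=\overline X+\overline Y$, yields (7). Take $\Omega$ from Lemma 3.1 and subtract (6):

$$\mathcal W(G^\circ,H^\circ)=G+H-[\Omega,\overline X+\overline Y]=G^\circ+H^\circ .$$

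By (4), $\|G^\circ+H^\circ\|^2\le\|G^\circ\|^2+\|H^\circ\|^2$, that is, $\langle G^\circ,H^\circ\rangle\le0$. Now apply (8). ∎

The following comparison, and the idea of its proof, are from [2, Lemma 4.2].

**Proposition 3.3.** *At the complementary pair $(\overline X,\overline Y)$, we have $\partial\Phi_{\rm NR}(\overline X,\overline Y)\subseteq\partial\Phi_{\rm FB}(\overline X,\overline Y)$.*

*Proof.* With $A:=X-Y$ we have $\Phi_{\rm NR}(X,Y)=\frac12(X+Y-|A|)$ and $C(A_+,A_-)=|A|$. By Lemma 2.2, $\Phi_{\rm NR}$ is differentiable at $(X,Y)$ exactly when $A$ is nonsingular. In that case two applications of (3) give

$$\mathcal J\Phi_{\rm NR}(X,Y)(G,H)=\mathcal L_{|A|}^{-1}(\mathcal L_{A_-}G+\mathcal L_{A_+}H)=\mathcal J\Phi_{\rm FB}(A_+,A_-)(G,H).$$

When $(X,Y)\to(\overline X,\overline Y)$, also $(A_+,A_-)\to(\overline X,\overline Y)$. Take limits and convex hulls. ∎

## 4. Nonsingularity conditions

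Fix a KKT point $\overline w=(\overline z,\overline\nu,\overline Y)$ with $\overline z=(\overline x,\overline X)$. Set $\mathcal Q:=\nabla^2_{zz}L(\overline w)$, $\mathcal A:=\mathcal Jc(\overline z)$, and $\mathcal B(x,X):=X$. The derivative of $(\nabla_zL,c)$ at $\overline w$ is

$$\mathcal K(\xi,\eta,H):=(\mathcal Q\xi+\mathcal A^*\eta-\mathcal B^*H,\ \mathcal A\xi).$$

Since $(\nabla_zL,c)$ is continuously differentiable and $X,Y$ are coordinates of $w$, the elements of $\partial E_{\rm FB}(\overline w)$ are exactly the maps

$$(\xi,\eta,H)\mapsto\big(\mathcal K(\xi,\eta,H),\ \mathcal V(\mathcal B\xi,H)\big),\qquad\mathcal V\in\partial\Phi_{\rm FB}(\overline X,\overline Y). \tag{9}$$

The same description holds with NR in place of FB.

We recall the conditions that enter the theorem, following [12, 14]. Let $\mathcal M$ be the set of multipliers $(\nu,Y)$ at $\overline z$, and put $\tau:=\beta\cup\gamma$. The tangent cone to $\mathbb S^n_+$ at $\overline X$ is $\mathcal T=\{G:G_{\tau\tau}\succeq0\}$, with lineality space $\operatorname{lin}\mathcal T=\{G:G_{\tau\tau}=0\}$. Define

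$$\operatorname{app}(Y):=\{\xi:\ \mathcal A\xi=0,\ \mathcal B\xi\in\operatorname{aff}(\mathcal T\cap Y^\perp)\}.$$

**Definition 4.1.** The *strong second order sufficient condition* holds at $\overline z$ if every nonzero $\xi\in\bigcap_{(\nu,Y)\in\mathcal M}\operatorname{app}(Y)$ satisfies

$$\sup_{(\nu,Y)\in\mathcal M}\Big\{\langle\xi,\nabla^2_{zz}L(\overline z,\nu,Y)\xi\rangle+2\langle Y,(\mathcal B\xi)\overline X^\dagger(\mathcal B\xi)\rangle\Big\}>0 .$$

**Definition 4.2.** The point $\overline z$ is *constraint nondegenerate* if the range of $(\mathcal A,\mathcal B)$ and $\{0\}\times\operatorname{lin}\mathcal T$ together span $(\mathbb R^m\times\mathbb S^n)\times\mathbb S^n$. Equivalently, the map $\Lambda\xi:=(\mathcal A\xi,(\mathcal B\xi)_{\tau\tau})$ is onto.

**Definition 4.3.** Write (2) as the generalized equation $0\in(\nabla_zL(w),c(z),X)+\{0\}\times\{0\}\times\mathcal N_{\mathbb S^n_+}(Y)$, where $\mathcal N$ denotes the normal cone. Its linearization at $\overline w$, with perturbation $(p,R)$ and unknown $u=(\xi,\eta,H)=w-\overline w$, is

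$$\mathcal Ku=p,\qquad 0\preceq(\overline X+\mathcal B\xi-R)\perp(\overline Y+H)\succeq0. \tag{10}$$

The point $\overline w$ is *strongly regular* if, for all $(p,R)$ near $0$, system (10) has exactly one solution in a fixed neighborhood of $0$, and this solution is a Lipschitz function of $(p,R)$.

The equation $\mathcal L_{\overline X}H=0$ says that $H$ vanishes outside its $\tau\tau$ block. So nondegeneracy, which is the injectivity of $\Lambda^*$, amounts to

$$\mathcal A^*\eta=\mathcal B^*H,\quad\mathcal L_{\overline X}H=0\quad\Longrightarrow\quad(\eta,H)=0. \tag{11}$$

The difference of two multipliers satisfies the premise of (11). Under nondegeneracy, therefore, $\mathcal M=\{(\overline\nu,\overline Y)\}$. Since $\mathcal T\cap\overline Y^\perp=\{G:G_{\beta\beta}\succeq0,\ G_{\beta\gamma}=0,\ G_{\gamma\gamma}=0\}$, Definition 4.1 then becomes

$$q(\xi):=\langle\xi,\mathcal Q\xi\rangle+\sigma(\mathcal B\xi)>0\qquad\forall\,\xi\in\mathcal D\setminus\{0\}, \tag{12}$$

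where $\mathcal D:=\{\xi:\mathcal A\xi=0,\ (\mathcal B\xi)_{\beta\gamma}=0,\ (\mathcal B\xi)_{\gamma\gamma}=0\}$.

**Proposition 4.1.** *If (11) and (12) hold, then all elements of $\partial E_{\rm FB}(\overline w)$ are nonsingular.*

*Proof.* Let $(\xi,\eta,H)$ lie in the kernel of a map (9), and put $G:=\mathcal B\xi$. Proposition 3.2 gives (7), so $\xi\in\mathcal D$ by Lemma 3.1. Pairing $\mathcal Q\xi+\mathcal A^*\eta-\mathcal B^*H=0$ with $\xi$ gives $\langle\xi,\mathcal Q\xi\rangle=\langle G,H\rangle$. By Proposition 3.2 again,

$$q(\xi)=\langle G,H\rangle+\sigma(G)\le0,$$

and (12) forces $\xi=0$. Now $\mathcal A^*\eta=\mathcal B^*H$, and (7) reduces to $\mathcal L_{\overline X}H=0$. Hence $(\eta,H)=0$ by (11). ∎

We can now prove the theorem of Bi, Pan, and Chen.

**Theorem 4.1.** *Let $\overline z$ be a local minimizer of (1), and let $\overline w=(\overline z,\overline\nu,\overline Y)$ be a KKT point. The following are equivalent.*

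(a) *The point $\overline z$ is constraint nondegenerate and satisfies the strong second order sufficient condition.*

(b) *All elements of $\partial E_{\rm FB}(\overline w)$ are nonsingular.*

(c) *All elements of $\partial E_{\rm NR}(\overline w)$ are nonsingular.*

(d) *The point $\overline w$ is strongly regular.*

*Proof.* Proposition 4.1 gives (a) ⇒ (b). Proposition 3.3 and (9) give $\partial E_{\rm NR}(\overline w)\subseteq\partial E_{\rm FB}(\overline w)$, so (b) ⇒ (c). The implications (c) ⇒ (d) ⇒ (a) do not involve the FB function. They are due to Sun [14, Theorem 4.1], who states them under Robinson's CQ, and they are proved as stated here in the appendix. ∎

*Remark 4.1.* The statement in [2] also assumes Robinson's CQ. Once a KKT point is given, our proof makes no use of it. Since nondegeneracy implies this CQ, so does each of (a)–(d).

## 5. Conclusions

For a KKT point associated with a local minimizer of (1), we have reproved the equivalence between strong regularity and the nonsingularity of Clarke's Jacobian of the FB system. The main implication needs only the relations (4)–(6). Relation (5) yields linearized complementarity, relation (6) removes the off-diagonal blocks and accounts for the curvature term, and inequality (4) gives the sign of what remains.

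## Appendix. The implications due to Sun

Step 3 below is the second order necessary condition of Shapiro [13], obtained by the usual Schur complement reduction. Steps 2 and 4 adapt perturbation arguments familiar from the theory of strong regularity; cf. [3, Chapter 5]. Throughout, $G$ stands for $\mathcal B\xi$.

*Proof of* (c) ⇒ (d). We use Clarke's inverse function theorem [5, Theorem 7.1.1]: if $F$ is a locally Lipschitz map of a Euclidean space into itself and all elements of $\partial F(u)$ are nonsingular, then $F$ maps a neighborhood of $u$ bijectively onto a neighborhood of $F(u)$, with Lipschitz inverse. The map

$$F(\xi,\eta,H):=\big(\mathcal K(\xi,\eta,H),\ \Phi_{\rm NR}(\overline X+G,\overline Y+H)\big)$$

has $F(0)=0$ and $\partial F(0)=\partial E_{\rm NR}(\overline w)$, so the theorem applies at $0$. Because $\Phi_{\rm NR}(X,Y+R)=\Phi_{\rm NR}(X-R,Y)+R$, system (10) is equivalent to

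$$F(\xi,\eta,H+R)=\big(p-(\mathcal B^*R,0),\ R\big).$$

This proves (d). ∎

*Proof of* (d) ⇒ (a). We establish (11) and (12). Let $\mathcal U$ be the set of all $u=(\xi,\eta,H)$ that satisfy (7) and $0\preceq G_{\beta\beta}\perp H_{\beta\beta}\succeq0$.

*Step 1: $\mathcal K$ is injective on $\mathcal U$.* For $u\in\mathcal U$, take $\Omega,G^\circ,H^\circ$ from Lemma 3.1. For small $t\ge0$, the matrices

$$\begin{aligned}X_t&:=e^{t\Omega}(\overline X+tG^\circ)e^{-t\Omega}=\overline X+tG+O(t^2),\\ Y_t&:=e^{t\Omega}(\overline Y+tH^\circ)e^{-t\Omega}=\overline Y+tH+O(t^2)\end{aligned}$$

are complementary. Hence $(t\xi,t\eta,Y_t-\overline Y)=tu+O(t^2)$ solves (10) with $p=t\mathcal Ku+O(t^2)$ and $R=O(t^2)$. If $u'\in\mathcal U$ and $\mathcal Ku'=\mathcal Ku$, strong regularity gives $t\|u-u'\|=O(t^2)$. So $u=u'$.

*Step 2: Nondegeneracy.* Let $(\eta,H)$ satisfy the premise of (11), and let $P:=\operatorname{diag}(0,I,0)$. For large $\rho$, both $(0,0,\rho P)$ and $(0,\eta,H+\rho P)$ lie in $\mathcal U$, and they have the same image under $\mathcal K$. By Step 1, $(\eta,H)=0$. Thus (11) holds and $\Lambda$ is onto.

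*Step 3: $q\ge0$ on the cone $\mathcal D_+:=\{\xi\in\mathcal D:G_{\beta\beta}\succeq0\}$.* For $X$ near $\overline X$, let $s(X):=X_{\tau\tau}-X_{\tau\alpha}X_{\alpha\alpha}^{-1}X_{\alpha\tau}$. The map $z\mapsto(c(z),s(X))$ vanishes at $\overline z$ and has the surjective derivative $\Lambda$ there. Given $\xi\in\mathcal D_+$, the implicit function theorem provides a curve $z(t)=(x(t),X(t))=\overline z+t\xi+o(t)$ with

$$c(z(t))=0,\qquad s(X(t))=tG_{\tau\tau}.$$

Since $G_{\tau\tau}\succeq0$, the curve is feasible for small $t\ge0$. Since $G_{\gamma\gamma}=0$, the second equation gives $\langle\overline Y,X(t)\rangle=\frac12t^2\sigma(G)+o(t^2)$. Local optimality and $\nabla_zL(\overline w)=0$ now yield

$$0\le f(x(t))-f(\overline x)=L(z(t),\overline\nu,\overline Y)-L(\overline w)+\langle\overline Y,X(t)\rangle=\tfrac12t^2q(\xi)+o(t^2).$$

*Step 4: $q>0$ on $\mathcal D\setminus\{0\}$.* For $r\in\mathbb X\times\mathbb S^n$, let $\varphi_r:=\frac12q-\langle r,\cdot\rangle$. We claim that $\varphi_r$ has at most one stationary point on $\mathcal D_+$, that is, at most one $\xi\in\mathcal D_+$ with $-\nabla\varphi_r(\xi)\in\mathcal N_{\mathcal D_+}(\xi)$.

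The cone $\mathcal D_+$ is the preimage of a closed convex cone under the surjection $\Lambda$. So a stationary point $\xi$ has multipliers $\eta$ and $M\in\mathbb S^n$, with $M$ zero outside its $\tau\tau$ block, such that

$$\mathcal Q\xi+\mathcal B^*N+\mathcal A^*\eta-\mathcal B^*M=r,\qquad0\preceq G_{\beta\beta}\perp M_{\beta\beta}\succeq0 .$$

Here $N:=\frac12\nabla\sigma(G)$ has entries $N_{ij}=N_{ji}=b_jG_{ij}/a_i$ for $(i,j)\in\alpha\times\gamma$, and all its other entries are zero. As $G_{\beta\gamma}$ and $G_{\gamma\gamma}$ vanish, $\mathcal L_{\overline X}N=\mathcal L_{\overline Y}G$. Thus $(\xi,\eta,M-N)$ lies in $\mathcal U$, and its image under $\mathcal K$ is $(r,0)$. Step 1 proves the claim.

By Step 3, every zero of $q$ in $\mathcal D_+$ minimizes $\varphi_0$ there, and so equals $0$ by the claim. Hence $q>0$ on $\mathcal D_+\setminus\{0\}$. Consequently every $\varphi_r$ is coercive on the closed cone $\mathcal D_+$ and attains its minimum there.

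Since $\Lambda$ is onto, there is $\xi_0\in\mathcal D$ with $(\mathcal B\xi_0)_{\beta\beta}=I$. This point is interior to $\mathcal D_+$ relative to $\mathcal D$. For $r:=\frac12\nabla q(\xi_0)$ it is stationary, so it is the unique minimizer of $\varphi_r$ on $\mathcal D_+$. For every nonzero $\xi\in\mathcal D$ and all small $t>0$, we conclude that

$$0<\varphi_r(\xi_0+t\xi)-\varphi_r(\xi_0)=\tfrac12t^2q(\xi).$$

This is (12). ∎
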